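\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bt}{\tilde{\beta}}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title[The delay caused by Poisson control]{The delay caused by Poisson control: a sharp bound for paced servers with arbitrary input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what a speed-scaling policy loses when the speed can be changed only at the points of an independent Poisson process of rate $\nu$. Call a server paced if it follows the schedule of the original policy without running ahead of it. For a paced server we give a controller under which the additional delay of every customer is at most an exponential variable with mean $1/\nu$, in the increasing convex order. This holds for all arrival times, service requirements and service disciplines, and for every policy with piecewise constant speed. The bound is attained. For general stationary control instants, the age of the controller's information replaces the exponential variable. As a consequence, for every regular power function, paced SRPT with Poisson control has an expected sojourn time plus energy of at most twice the offline optimum plus $2/\nu$ per customer. For the Markovian queue without pacing, with a speed that is a nondecreasing function of the observed queue length, we show that the stationary queue length is stochastically at most that under continuous control plus an independent geometric variable.
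\end{abstract}

\maketitle

\section{Introduction}

Policies that balance delay against energy change the speed of a server whenever its queue length changes. A main reason for using them is that they are robust. For example, shortest remaining processing time (SRPT), run at a power equal to the queue length, costs at most twice the offline optimum on every input \citep{AWT09,ALW10}. This guarantee presupposes that the queue is watched continuously.

\citet{NPR23} introduced the \textit{Poisson controller}, which inspects the queue at the points of a Poisson process of rate $\nu$, chooses a speed, and holds it until the next inspection. Their aim was to quantify the loss caused by this restriction, so that it can be weighed against the cost of monitoring. They found that exact analysis for a fixed $\nu$ is difficult, even for Markovian input and a speed equal to the observed queue length.

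In this paper, we determine the worst case of the loss in delay, for every $\nu$ and without distributional assumptions on the input. It is not clear in advance that this worst case is finite. The longest gap between inspections in $[0,t]$ grows like $\nu^{-1}\log t$, and a server that is needed at its maximum speed cannot make up for lost time. We show that a suitable controller nevertheless delays each customer by no more, in the increasing convex order, than the wait for a \textit{single} inspection.

\subsection{Contributions}
We compare the controlled system with an \textit{ideal} one, in which an arbitrary policy with piecewise constant speed runs without restriction. The control instants are independent of the input and of the ideal system. In the main result the server is \textit{paced}: it does the work in the same order as the ideal server and never runs ahead of it.

Theorem~\ref{thm:main} (Section~\ref{sec:paced}) bounds the additional delay of every customer, in the increasing convex order, by the time $R$ from a fixed moment to the next control instant. It holds for any stationary process of control instants with $\E[R]<\infty$. The controller never needs a speed that the ideal policy has not used. If the ideal speed is $f(q)$ at queue length $q$, with $f$ nondecreasing and $f(0)=0$, it is enough to apply $f$ to the observed queue length, as \citet{NPR23} do.

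In Section~\ref{sec:energy} we bound the additional energy for Poisson and periodic control. For paced SRPT with $N$ customers and a regular power function, the expected sojourn time plus energy under Poisson control is then at most $2\,\OPT+2N/\nu$. We also show that no controller that spends finite expected energy on an empty input can guarantee a mean additional delay below $\E[R]$. If it may choose its own control instants, at rate $\nu$, it cannot guarantee less than $1/(2\nu)$. In this worst-case sense periodic control is optimal, and Poisson control causes exactly twice as much delay.

Section~\ref{sec:unpaced} removes pacing in two cases. The first is the stable Markovian queue with a nondecreasing profile $f$ satisfying $f(0)=0<f(1)$, which includes both controlled models of \citet{NPR23}. There the stationary queue length is stochastically at most the ideal one plus an independent geometric variable, so the mean sojourn time again grows by at most $1/\nu$. The second is SRPT with arbitrary input and power $s^\alpha$, $\alpha>1$, for which we obtain $2\,\OPT+2\alpha N/\nu$.

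\subsection{Related work}
\citet{NPR23} give a matrix-geometric solution for a finite maximum speed and study the limits $\nu\to0$ and $\nu\to\infty$. For unbounded speed they show that the mean queue length exceeds that of the $M/M/\infty$ queue. Section~\ref{ssec:markov} builds on their conditional distribution and on their observation that the current and the observed queue length have the same law. A model with two speeds was solved by \citet{BBR08}. For finite-state control problems on a finite horizon, \citet{ZO26} identify the first-order loss from holding actions fixed as the update interval tends to zero. Our bounds hold at every control rate and are uniform in the horizon and the load.

The competitive analysis that we extend is due to \citet{BPS07}, \citet{BCP13} and \citet{AWT09,ALW10}, all with continuous monitoring. Their potential function is used in Section~\ref{ssec:srpt}. The idea of following a simulated reference system is also well established. It underlies packetized fair queueing \citep{PG93}, and \citet{EWW12} use it for speed scaling with continuous monitoring.

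With a single nonzero speed, our model is close to a queue with vacations. For those queues a residual vacation time appears in the decompositions of \citet{D85} and \citet{FC85}. An additional geometric queue length arises in multiserver queues with staggered setup \citep{AEL05,GHA10}, which suggested the form of Theorem~\ref{thm:markov}. Finally, $R$ has the law of the time since the last inspection, which is the age of information of \citet{KYG12}. We know of no earlier bound of this kind for arbitrary input and arbitrarily many speeds.

\section{Poisson controller with a paced server}
\label{sec:paced}

The system starts empty. Customer $k$ arrives at time $t_k\ge0$ with a positive service requirement, and finitely many customers arrive in any bounded interval. An \textit{ideal schedule} consists of a speed $v(t)\ge0$ and a division of the work over the customers. Capacity that it leaves unused is counted as dummy work. We assume that $v$ is a right-continuous step function with finitely many jumps in bounded intervals, and that $v(t)=0$ for $t<0$. Write $V(t)=\int_0^tv(s)\,ds$. Let $d_k$ be the ideal departure time of customer $k$ and $Q^\circ(t)$ the ideal queue length. We treat all of this as deterministic. Random inputs and schedules that are independent of the control instants are covered by conditioning.

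The control instants form a stationary simple point process on $\mathbb R$, almost surely nonempty, with rate $\nu\in(0,\infty)$. Let $\tau_t$ be the last control instant in $(-\infty,t]$ and $\kappa(t)$ the first in $[t,\infty)$. The law of $R(t)=\kappa(t)-t$ does not depend on $t$. Let $R$ have this law, and assume $\E[R]<\infty$. For \textit{Poisson control}, $R$ is exponential with mean $1/\nu$. For \textit{periodic control}, by which we mean period $1/\nu$ and a uniform random phase, $R$ is uniform on $[0,1/\nu]$.

The actual speed $S(t)$ is $0$ before $\kappa(0)$ and changes only at control instants. A \textit{paced server} goes through the work of the ideal schedule in the same order, as fast as $S$ allows, but does no piece of work earlier than the ideal server. Its cumulative work is
\[
W(t)=\min_{0\le s\le t}\Big\{V(s)+\int_s^tS(y)\,dy\Big\}.
\]
Thus $W$ is nondecreasing and locally Lipschitz, and $W\le V$. Almost everywhere, $W'=S$ on $\{W<V\}$ and $W'=v$ on $\{W=V\}$. For $u\ge0$ define
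\[
H(u)=\inf\{t\ge u: W(t)\ge V(u)\}.
\]
Customer $k$ leaves at time $D_k=H(d_k)$, with $D_k=\infty$ if $d_k=\infty$. The actual queue length is denoted by $Q(t)$.

We call a controller \textit{admissible} if, at every control instant $\tau\ge0$,
\begin{equation}
S(\tau)\ge m(\tau):=\max\big(\{v(\tau)\}\cup\{v(u):0\le u\le\tau,\ V(u)>W(\tau)\}\big).
\label{eqn:adm}
\end{equation}
In words, the new speed is at least the current ideal speed, and at least the speed at which the ideal server did any work that is still outstanding. The \textit{minimal controller} takes $S(\tau)=m(\tau)$, for which it has to reconstruct the ideal schedule up to time $\tau$. For the usual policies, observing the queue length suffices.

\begin{proposition}
\label{prop:ql}
Suppose that $v(t)=f(Q^\circ(t))$, with $f$ nondecreasing and $f(0)=0$. Then the \textup{queue-length controller} $S(\tau)=f(Q(\tau))$ is admissible.
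\end{proposition}
\begin{proof}
Let $u=\tau$, or let $u\le\tau$ and $V(u)>W(\tau)$. Consider a customer with $t_k\le u<d_k$. In the first case $D_k\ge d_k>\tau$. In the second, $V(d_k)\ge V(u)>W(\tau)$, so again $D_k>\tau$. Hence $Q(\tau)\ge Q^\circ(u)$ and $f(Q(\tau))\ge v(u)$.
\end{proof}

For nonnegative random variables, $X\icx Y$ means that $\E(X-x)^+\le\E(Y-x)^+$ for all $x\ge0$. Equivalently, $\E\phi(X)\le\E\phi(Y)$ for all nondecreasing convex $\phi$.

\begin{theorem}
\label{thm:main}
For a paced server with an admissible controller,
\[
H(u)-u\icx R\qquad\text{for every }u\ge0.
\]
In particular, $D_k-d_k\icx R$ for every customer with $d_k<\infty$.
\end{theorem}

In the proof, we view a server of speed $s$ as a continuum of \textit{layers} $\theta\in[0,s)$, each working at unit rate. We first assign a lag to each layer and show that these lags bound the delay on every sample path. We then show that the ideal schedule preserves a family of inequalities between the lags and $R$.

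\subsection{A pathwise bound}
If $V(u)=0$, then $H(u)=u$. Otherwise, let $u'$ be the first time at which $V$ reaches $V(u)$. Then $H(u)=\max(u,H(u'))$, so $H(u)-u\le H(u')-u'$. We may therefore assume that $v$ is positive just before $u$.

Choose $0=u_0<u_1<\dots<u_n=u$ such that $v=v_i$ on $[u_{i-1},u_i)$. Then $v_n>0$. Put $\Delta_i=u_i-u_{i-1}$ and $\bar v=\max_iv_i$. Layers $\theta$ range over $[0,\bar v)$. We discard the null event that some $u_i$ is a control instant.

For $0\le i\le n$, define
\[
o_i(\theta)=\begin{cases}u_i,& v(\tau_{u_i})>\theta;\\ \kappa(u_i),& v(\tau_{u_i})\le\theta.\end{cases}
\]
If layer $\theta$ is needed at time $u_i$, we can count on it from time $o_i(\theta)$. The function $o_i$ is nondecreasing in $\theta$, and $o_0(\theta)=\kappa(0)$. Let $K_i$ be the event that $(u_{i-1},u_i)$ contains a control instant. On $K_i$ we have $v(\tau_{u_i})=v_i$ and $o_{i-1}<u_i$. Off $K_i$, the times $u_{i-1}$ and $u_i$ have the same previous and next control instant. Hence
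\begin{equation}
o_i(\theta)=\begin{cases}\kappa(u_i),& \text{if $K_i$ occurs and }\theta\ge v_i;\\ \max(o_{i-1}(\theta),u_i),&\text{otherwise},\end{cases}
\label{eqn:orec}
\end{equation}
and in both cases $o_i\ge o_{i-1}$.

For $1\le i\le n$, let
\[
c_i(t)=\begin{cases}0,&t<u_{i-1};\\ \min(v_i,v(\tau_{u_{i-1}})),&u_{i-1}\le t<\kappa(u_{i-1});\\ v_i,&t\ge\kappa(u_{i-1}).\end{cases}
\]
In terms of layers,
\begin{equation}
c_i(t)>\theta\iff\theta<v_i\ \text{ and }\ t\ge o_{i-1}(\theta).
\label{eqn:clayer}
\end{equation}

\begin{proposition}
\label{prop:rate}
For almost every $t$ with $W(t)<V(u_i)$, we have $W'(t)\ge c_i(t)$.
\end{proposition}
\begin{proof}
We may assume $t\ge u_{i-1}$. If $W(t)=V(t)$, then $t<u_i$, and at almost all such times $W'(t)=v_i\ge c_i(t)$. It remains to show that $S(t)\ge c_i(t)$.

If $t<\kappa(u_{i-1})$, then $S(t)\ge v(\tau_t)=v(\tau_{u_{i-1}})$. If $u_{i-1}\le\tau_t<u_i$, then $S(t)\ge v(\tau_t)=v_i$. If $\tau_t\ge u_i$, then $W(\tau_t)\le W(t)<V(s)$ for $s$ slightly smaller than $u_i$, and \eqref{eqn:adm} gives $S(t)\ge v(s)=v_i$.
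\end{proof}

Next we define times $a_i(\theta)\ge o_i(\theta)$ at which layer $\theta$ is available and has finished its share of the work $V(u_i)$. Start with $a_0=o_0$. If $v_i>0$, let $h_i\ge u_i$ be the solution of
\begin{equation}
\int_0^{v_i}\max(h_i,o_{i-1}(\theta))\,d\theta=\int_0^{v_i}\big(a_{i-1}(\theta)+\Delta_i\big)\,d\theta .
\label{eqn:fill}
\end{equation}
A solution exists because the left side is continuous and unbounded in $h_i$, while $\max(u_i,o_{i-1})\le o_{i-1}+\Delta_i\le a_{i-1}+\Delta_i$. It is unique because the left side is strictly increasing once it exceeds $\int_0^{v_i}o_{i-1}$. Now set
\begin{equation}
a_i(\theta)=\begin{cases}\max(h_i,o_i(\theta))=\max(h_i,o_{i-1}(\theta)),&\theta<v_i;\\ \max(a_{i-1}(\theta),o_i(\theta)),&\theta\ge v_i.\end{cases}
\label{eqn:arec}
\end{equation}
The equality in the first line follows from \eqref{eqn:orec} and $h_i\ge u_i$. So the layers below $v_i$ pool their old work with the new work $v_i\Delta_i$, and those that are available in time finish together at $h_i$.

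\begin{proposition}
\label{prop:path}
$H(u_n)\le h_n$.
\end{proposition}
\begin{proof}
Define step functions on $[0,\infty)$ by $w_0=0$, by $w_i=w_{i-1}$ if $v_i=0$, and by
\[
w_i(t)=\max(w_{i-1}(t),c_i(t))\,\1_{\{t<h_i\}}\qquad\text{if }v_i>0.
\]
Let $W_i(t)=\int_0^tw_i$. We prove by induction on $i$ that
\begin{enumerate}
\item[(i)] for $t\ge o_i(\theta)$, we have $w_i(t)>\theta$ if and only if $t<a_i(\theta)$;
\item[(ii)] $W_i(\infty)=V(u_i)$;
\item[(iii)] $W_i\le W$.
\end{enumerate}
All three hold for $i=0$. If $v_i=0$, they pass from $i-1$ to $i$ by \eqref{eqn:arec} and $o_i\ge o_{i-1}$. Assume from now on that $v_i>0$.

We first show that $c_i$ crosses $w_{i-1}$ only once. Suppose $c_i(t)>w_{i-1}(t)$ and put $\theta=w_{i-1}(t)$. By \eqref{eqn:clayer}, $t\ge o_{i-1}(\theta)$, and then (i) gives $t\ge a_{i-1}(\theta)$. The same two facts show that $w_{i-1}(s)\le\theta<c_i(s)$ for all $s\ge t$.

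The crossing occurs no later than $h_i$. Indeed, by \eqref{eqn:fill} there is a $\theta<v_i$ with $\max(h_i,o_{i-1}(\theta))>a_{i-1}(\theta)$. For this layer $h_i>a_{i-1}(\theta)\ge o_{i-1}(\theta)$, so $w_{i-1}(h_i)\le\theta<c_i(h_i)$. Consequently $w_{i-1}<c_i$ on $[h_i,\infty)$, and there is a $t^*\le h_i$ such that
\begin{equation}
w_i=w_{i-1}\ \text{ on }[0,t^*),\qquad w_i=c_i\ \text{ on }(t^*,h_i).
\label{eqn:cross}
\end{equation}

Now compare the regions $\{(t,\theta):\theta<w_i(t)\}$ and $\{(t,\theta):\theta<w_{i-1}(t)\}$. They coincide on $\{\theta\ge c_i(t)\}$. For $t<h_i$ this follows from the definition of $w_i$, and for $t\ge h_i$ it follows from $w_{i-1}<c_i$. On $\{\theta<c_i(t)\}$, the first region is given by $t<h_i$. The second is given by $t<a_{i-1}(\theta)$, by \eqref{eqn:clayer} and (i).

This proves (i) for $i$. If $t\ge o_i(\theta)$ and $\theta<v_i$, then $\theta<c_i(t)$, so $w_i(t)>\theta$ exactly when $t<h_i$. If $t\ge o_i(\theta)$ and $\theta\ge v_i$, then $w_i(t)>\theta$ exactly when $t<a_{i-1}(\theta)$. Both agree with \eqref{eqn:arec}. The comparison also gives (ii), because the areas of the two regions differ by
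\[
\int_0^{v_i}\big(\max(h_i,o_{i-1}(\theta))-a_{i-1}(\theta)\big)\,d\theta=v_i\Delta_i .
\]

For (iii), \eqref{eqn:cross} gives $W_i=W_{i-1}\le W$ on $[0,t^*]$. If $t\in(t^*,h_i)$ and $W(t)<W_i(t)$, then $W(t)<V(u_i)$ by (ii). By Prop.~\ref{prop:rate}, $W'(t)\ge c_i(t)=W_i'(t)$ at almost all such times. Thus $(W_i-W)^+$ stays zero on $[t^*,h_i]$. After $h_i$, the function $W_i$ is constant and $W$ is nondecreasing. This completes the induction.

Finally, $W(h_n)\ge W_n(h_n)=V(u_n)$ and $h_n\ge u_n$.
\end{proof}

\subsection{The distribution of the lags}
Define the lag of layer $\theta$ by $L_i(\theta)=a_i(\theta)-u_i\ge0$, and let $\Pi(x)=\E(R-x)^+$, with $\Pi(\infty)=0$. Pooling moves lag from one layer to another, so we bound all layers jointly. The induction closes if each layer is given its own threshold and the thresholds increase with the layer.

\begin{proposition}
\label{prop:lags}
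For $0\le i\le n$ and every deterministic nondecreasing function $x:[0,\bar v)\to[0,\infty]$,
\begin{equation}
\E\int_0^{\bar v}\big(L_i(\theta)-x(\theta)\big)^+d\theta\le\int_0^{\bar v}\Pi(x(\theta))\,d\theta .
\label{eqn:inv}
\end{equation}
\end{proposition}
\begin{proof}
For $i=0$ there is equality, since $L_0(\theta)=R(0)$. Assume \eqref{eqn:inv} for $i-1$.

Consider first a layer $\theta\ge v_i$. By \eqref{eqn:orec} and \eqref{eqn:arec},
$L_i(\theta)=\max(L_{i-1}(\theta)-\Delta_i,\1_{K_i}R(u_i))$. So, for $y\in[0,\infty]$,
\begin{equation}
(L_i(\theta)-y)^+\le(L_{i-1}(\theta)-y-\Delta_i)^++\1_{K_i}(R(u_i)-y)^+ .
\label{eqn:idle}
\end{equation}
On $K_i$ we have $R(u_{i-1})<\Delta_i$, and off $K_i$ we have $R(u_{i-1})=R(u_i)+\Delta_i$. The last term of \eqref{eqn:idle} therefore equals $(R(u_i)-y)^+-(R(u_{i-1})-y-\Delta_i)^+$. By stationarity,
\begin{equation}
\E\big[\1_{K_i}(R(u_i)-y)^+\big]=\Pi(y)-\Pi(y+\Delta_i).
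\label{eqn:tele}
\end{equation}
If $v_i=0$, then \eqref{eqn:idle}, \eqref{eqn:tele} and the hypothesis for the function $x+\Delta_i$ prove the claim.

Let $v_i>0$ and consider the layers $\theta<v_i$. For every constant $y\in[0,\infty]$,
\begin{equation}
\int_0^{v_i}(L_i(\theta)-y)^+d\theta\le\int_0^{v_i}(L_{i-1}(\theta)-y)^+d\theta .
\label{eqn:major}
\end{equation}
Indeed, if $y\le h_i-u_i$, the left side is $\int_0^{v_i}(L_i-y)$, which equals $\int_0^{v_i}(L_{i-1}-y)$ by \eqref{eqn:fill}. If $y>h_i-u_i$, then $(L_i-y)^+=(o_{i-1}-u_i-y)^+\le(L_{i-1}-y)^+$ for each of these layers.

By convexity of the positive part,
\[
(\ell-y)^++(\ell'-y')^+\le(\ell-y')^++(\ell'-y)^+\qquad\text{if }\ell\le\ell'\text{ and }y\le y'.
\]
Both $L_i$ and $x$ are nondecreasing on $[0,v_i)$. Apply this inequality to each pair of layers $\theta,\eta<v_i$, integrate, and then use \eqref{eqn:major}. The result is
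\begin{align}
\int_0^{v_i}(L_i(\theta)-x(\theta))^+d\theta
&\le\frac1{v_i}\int_0^{v_i}\!\!\int_0^{v_i}(L_i(\theta)-x(\eta))^+d\theta\,d\eta\nonumber\\
&\le\frac1{v_i}\int_0^{v_i}\!\!\int_0^{v_i}(L_{i-1}(\theta)-x(\eta))^+d\theta\,d\eta .
\label{eqn:active}
\end{align}

For $\eta<v_i$, define $x_\eta(\theta)=x(\eta)$ for $\theta<v_i$ and $x_\eta(\theta)=x(\theta)+\Delta_i$ for $\theta\ge v_i$. This function is again deterministic and nondecreasing. By \eqref{eqn:idle} and \eqref{eqn:active},
\begin{align*}
\int_0^{\bar v}(L_i(\theta)-x(\theta))^+d\theta
&\le\frac1{v_i}\int_0^{v_i}\!\!\int_0^{\bar v}(L_{i-1}(\theta)-x_\eta(\theta))^+d\theta\,d\eta\\
&\quad+\int_{v_i}^{\bar v}\1_{K_i}(R(u_i)-x(\theta))^+d\theta .
\end{align*}
By the induction hypothesis and \eqref{eqn:tele}, the right side has expectation at most
\[
\int_0^{v_i}\Pi(x(\eta))\,d\eta+\int_{v_i}^{\bar v}\Pi(x(\theta)+\Delta_i)\,d\theta
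+\int_{v_i}^{\bar v}\big[\Pi(x(\theta))-\Pi(x(\theta)+\Delta_i)\big]d\theta .
\]
This is the right side of \eqref{eqn:inv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y\ge0$. In \eqref{eqn:inv} take $i=n$, with $x(\theta)=y$ for $\theta<v_n$ and $x(\theta)=\infty$ otherwise. For $\theta<v_n$, Prop.~\ref{prop:path} gives $L_n(\theta)\ge h_n-u\ge H(u)-u$. Hence $v_n\E(H(u)-u-y)^+\le v_n\Pi(y)$.
\end{proof}

\begin{corollary}
\label{cor:poisson}
In the setting of Theorem~\ref{thm:main}, Poisson control gives
\[
\E[D_k-d_k]\le\frac1\nu,\qquad\Pb(D_k-d_k>x)\le e^{1-\nu x}\quad(x\ge0).
\]
Periodic control gives $\E[D_k-d_k]\le1/(2\nu)$, and $D_k-d_k\le1/\nu$ almost surely.
\end{corollary}
\begin{proof}
Only the tail bound needs an argument, and only for $x\ge1/\nu$. In that range, $\Pb(D_k-d_k>x)\le\nu\,\E(D_k-d_k-x+1/\nu)^+\le\nu\,\Pi(x-1/\nu)=e^{1-\nu x}$.
\end{proof}

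\begin{remark}
\label{rem:sharp}
The bound is attained. Suppose that the ideal server works at the maximum speed $\bar s$ throughout $[0,u]$. Then every admissible controller with $S\le\bar s$ has $H(u)-u=R(0)$.

The increasing convex order cannot be replaced by the usual stochastic order. Take Poisson control, $f(q)=\min(q,2)$, FCFS, and two customers arriving at times $0$ and $t$. Let the first service requirement, and then $t$, tend to infinity. The additional delay of the first customer equals $(R(0)+R(t))/2$ with probability tending to one. Its limit law is Erlang with the same mean as $R$, so it is not stochastically smaller than $R$.
\end{remark}

\begin{remark}
Independence of the input and the control instants is needed. Take Poisson control and $f(q)=\min(q,1)$. An input that sees the controller can start a busy period while $S=0$, and abandon it if an inspection comes within $x$ time units. It repeats this until no inspection comes, and then keeps the ideal server busy for ever. All later customers are delayed by at least $x$.
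\end{remark}

\section{Energy consumption and lower bounds}
\label{sec:energy}

\subsection{The additional energy}
Let the power $P(s)$ at speed $s$ be nondecreasing, with $P(0)=0$. We charge for the speed that has been set, even while the server is idle or held back. The actual and the ideal energy are $\En=\int_0^\infty P(S(t))\,dt$ and $\En^\circ=\int_0^\infty P(v(t))\,dt$.

\begin{theorem}
\label{thm:energy}
Suppose that there are $N<\infty$ customers, that the ideal schedule completes all of them, and that $v$ is eventually zero. Consider a paced server under Poisson or periodic control.
\begin{enumerate}
\item[(a)] The minimal controller has $\E[\En]\le\En^\circ+U/\nu$, where $U$ is the total size of the downward jumps of $P(v(t))$.
\item[(b)] In the setting of Prop.~\ref{prop:ql}, suppose that $P(f(q+1))-P(f(q))\le\gamma$ for all $q$. Then the queue-length controller has $\E[\En]\le\En^\circ+\gamma N/\nu$.
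\end{enumerate}
\end{theorem}
\begin{proof}
In both cases there are deterministic times $b_j$ and weights $\gamma_j\ge0$ such that, at every control instant,
\begin{equation}
P(S(\tau))\le P(v(\tau))+\sum_j\gamma_j\1_{\{b_j\le\tau<H(b_j)\}} .
\label{eqn:power}
\end{equation}
For (a), take the times and sizes of the downward jumps. If $m(\tau)=v(u)$ with $u\le\tau$ and $V(u)>W(\tau)$, then $P(v(u))-P(v(\tau))$ is at most the sum of the $\gamma_j$ with $u<b_j\le\tau$. Each of these has $V(b_j)>W(\tau)$, so $H(b_j)>\tau$. For (b), take $b_j=d_j$ and $\gamma_j=\gamma$, since $Q(\tau)-Q^\circ(\tau)$ counts the customers with $d_j\le\tau<D_j$.

For any $a\le b$, we have $\{t:a\le\tau_t<b\}=[\kappa(a),\kappa(b))$. If $a$ and $b$ are deterministic, this interval has mean length $b-a$. Hence $\E\int_0^\infty P(v(\tau_t))\,dt=\En^\circ$. Moreover, by Theorem~\ref{thm:main},
\[
\E[\kappa(H(b))-\kappa(b)]=\E[H(b)-b]-\E[R]+\E[R(H(b))]\le\E[R(H(b))]\le\frac1\nu .
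\]
The last step is immediate for periodic control. For Poisson control it follows from the strong Markov property at the finite stopping time $H(b)$. Now substitute $\tau=\tau_t$ in \eqref{eqn:power}, integrate over $t$ and take expectations.
\end{proof}

Let $F=\sum_k(D_k-t_k)$ be the total sojourn time and $F^\circ$ its ideal value. Let $\OPT$ be the infimum of total sojourn time plus energy over all preemptive schedules that know the input in advance and may change speed at any time. Call $P$ \textit{regular} if it is nonnegative, differentiable and strictly convex on $[0,\infty)$, with $P(0)=0$. For regular $P$, \citet{AWT09,ALW10} proved that SRPT with speed $P^{-1}(Q^\circ(t))$ satisfies $F^\circ+\En^\circ\le2\,\OPT$ on every finite input.

\begin{corollary}
\label{cor:comp}
Let $P$ be regular, let the server be paced by this policy, and let $S(\tau)=P^{-1}(Q(\tau))$. On every input with $N$ customers, Poisson control gives
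\[
\E[F+\En]\le2\,\OPT+\frac{2N}{\nu}.
\]
For periodic control the last term can be replaced by $3N/(2\nu)$.
\end{corollary}
\begin{proof}
Cor.~\ref{cor:poisson} gives $\E[F]\le F^\circ+N\,\E[R]$. Add Theorem~\ref{thm:energy}(b) with $\gamma=1$.
\end{proof}

Both additive terms are exact for this controller. A single customer with a vanishingly small service requirement waits $\E[R]$ on average, and then keeps the power at $1$ for a whole control interval.

\subsection{Lower bounds for all controllers}
We now allow any randomized controller and any server, paced or not. The controller may also choose its own control instants. It learns about the input, and changes the speed, only at those instants.

\begin{proposition}
\label{prop:lower}
Let $P$ be convex, with $P(0)=0$ and $P(s)>0$ for $s>0$. Suppose that the controller spends finite expected energy on the input without customers. Fix $b>0$, and let $Y_t$ be the sojourn time when the input is a single customer of size $b$ arriving at time $t$.
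\begin{enumerate}
\item[(a)] If the control instants are a given stationary process as in Section~\ref{sec:paced}, then $\sup_t\E[Y_t]\ge\E[R]$.
\item[(b)] If, on the input without customers, the mean number of control instants in $[0,T]$ is at most $\nu T+o(T)$, then $\sup_t\E[Y_t]\ge1/(2\nu)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $S^0(t)$ be the speed, and $R^0(t)$ the time to the next control instant, on the input without customers. Fix $M>0$. With the same randomness, the controller behaves identically on the two inputs until time $t+R^0(t)$. Hence $Y_t\ge\min(R^0(t),M)$ unless $\int_t^{t+M}S^0\ge b$. By convexity, $s\le\varepsilon+\varepsilon P(s)/P(\varepsilon)$ for every $\varepsilon>0$. So $\E\int_t^{t+M}S^0\to0$ as $t\to\infty$, and Markov's inequality gives
\[
\E[Y_t]\ge\E[\min(R^0(t),M)]-o(1).
\]
For (a), let $t\to\infty$ and then $M\to\infty$.

For (b), the control instants cut $[0,T]$ into intervals. One of length $\ell$ contributes at least $\int_0^\ell\min(y,M)\,dy\ge M\ell-M^2/2$ to $\int_0^T\min(R^0(t),M)\,dt$. Averaging over $t\in[0,T]$ and letting $T\to\infty$ gives $\sup_t\E[Y_t]\ge M-\nu M^2/2$. Take $M=1/\nu$.
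\end{proof}

For a profile with $f(1)>0$, the ideal sojourn time $b/f(1)$ can be made arbitrarily small. In this class of controllers, the best possible guarantee on the mean additional delay is therefore exactly $\E[R]$ for given control instants, and exactly $1/(2\nu)$ when they may be chosen. The queue-length controller with a paced server attains both values.

\section{Poisson controller without pacing}
\label{sec:unpaced}
In this section control is Poisson, and the server works at speed $f(J(t))$ whenever customers are present, where $J(t)=Q(\tau_t)$. It may get ahead of the ideal system, be observed with a short queue, and be slowed down just before the speed is needed. Theorem~\ref{thm:main} does not apply, and we use different arguments.

\subsection{The Markovian queue}
\label{ssec:markov}
Let arrivals be Poisson with rate $\lambda$ and service requirements exponential with rate $\mu$, and let the discipline make no use of the service requirements. Let $f$ be nondecreasing, with $f(0)=0<f(1)$ and $\lambda<\mu\sup f$. Write $\mu_j=\mu f(j)$. \citet{NPR23} study $f(j)=\min(j,\bar s)$ with $\bar s\le\infty$. Under continuous control, the stationary queue length $Q^\circ$ has the birth--death distribution $\pi^\circ$ given by $\mu_n\pi^\circ(n)=\lambda\pi^\circ(n-1)$.

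Let $p_j$ be the law of an $M/M/1$ queue with rates $\lambda$ and $\mu_j$, started in $j$ and observed after an independent exponential time of rate $\nu$. Let $\beta_j<1<1/\bt_j$ be the zeros of $\lambda z^2-(\lambda+\mu_j+\nu)z+\mu_j$. Then $p_j$ is the law of $(j-A_j)^++B_j$, where $A_j$ and $B_j$ are independent with $\Pb(A_j\ge k)=\beta_j^k$ and $\Pb(B_j\ge k)=\bt_j^k$, and $0^0=1$. This is the classical transient formula \citep[Section~I.4.4]{C82}, in the form given by \citet[Prop.~2 and Remark~2]{NPR23}. Put $r=\lambda/(\lambda+\nu)$. Evaluating the polynomial at $0$ and at $1$ gives
\begin{equation}
\mu_j\bt_j=\lambda\beta_j,\qquad\lambda(1-\beta_j)(1-\bt_j)=\nu\bt_j,\qquad\text{and hence}\quad\bt_j\le r.
\label{eqn:roots}
\end{equation}

The observed queue lengths form an irreducible Markov chain with transition laws $p_j$. Choose $j_0$ with $\mu_{j_0}>\lambda$. Comparison with the $M/M/1$ queue of rate $\mu_{j_0}$ shows that the mean increment from $j$ has upper limit at most $(\lambda-\mu_{j_0})/\nu<0$. By Foster's criterion the chain has a stationary law $\sigma=\sum_j\sigma_jp_j$. The stationary law of $(Q,J)$ is $\sigma_jp_j(n)$, so $Q$ and $J$ both have law $\sigma$. Equating up- and downcrossings gives
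\begin{equation}
\sum_j\sigma_j\phi_j(n)=0,\qquad\text{where }\phi_j(n)=\lambda p_j(n-1)-\mu_jp_j(n),\quad n\ge1.
\label{eqn:flux}
\end{equation}

\begin{theorem}
\label{thm:markov}
Let $G$ be independent of $Q^\circ$, with $\Pb(G\ge k)=r^k$. For every $\nu>0$,
\[
Q\st Q^\circ+G,
\]
that is, $\Pb(Q\ge n)\le\Pb(Q^\circ+G\ge n)$ for all $n$. If $f$ is also concave, then $Q^\circ\icx Q$.
\end{theorem}
\begin{proof}
For the upper bound, we enlarge the law of $Q$ slightly and then remove a geometric factor from it. Splitting off the event $\{A_j\ge j\}$ gives $p_j(n)=q_j(n)+\beta_j^j(1-\bt_j)\bt_j^n$, where
\[
q_j(n)=(1-\beta_j)(1-\bt_j)\sum_{k=1}^{\min(j,n)}\beta_j^{j-k}\bt_j^{n-k}.
\]
Since $\bt_j\le r$, the law $\hat p_j(n)=q_j(n)+\beta_j^j(1-r)r^n$ is stochastically larger than $p_j$. Define the signed sequence
\[
g_j(0)=(1-r)\beta_j^j,\qquad g_j(n)=q_j(n)-rq_j(n-1)\quad(n\ge1).
\]
Then $\hat p_j(n)=\sum_{k=0}^ng_j(k)r^{n-k}$, $\sum_ng_j(n)=1-r$ and $\sum_n|g_j(n)|\le2$.

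For $0\le n\le j$, we have $q_j(n)=(1-\beta_j)(1-\bt_j)\beta_j^{j-n}\sum_{l=0}^{n-1}(\beta_j\bt_j)^l$, which is nondecreasing in $n$. So $g_j(n)\ge0$ in this range. For $n>j$, we have $q_j(n)=\bt_jq_j(n-1)$, so $g_j(n)\le0$. As $f$ is nondecreasing,
\begin{equation}
\mu_jg_j(n)\ge\mu_ng_j(n),\qquad j\ge0,\ n\ge1.
\label{eqn:sign}
\end{equation}

By \eqref{eqn:roots}, $\phi_j(n)=\lambda q_j(n-1)-\mu_jq_j(n)+\nu\beta_j^j\bt_j^n$ for $n\ge1$. Put $\phi_j(0)=0$. Then, for $n\ge1$,
\[
\phi_j(n)-r\phi_j(n-1)\le\lambda g_j(n-1)-\mu_jg_j(n)\le\lambda g_j(n-1)-\mu_ng_j(n).
\]
The first inequality uses $\bt_j\le r$ for $n\ge2$, and $\nu\bt_j\le\nu r=\lambda(1-r)$ for $n=1$. The second is \eqref{eqn:sign}. Let $g=\sum_j\sigma_jg_j$. Averaging over $j$ and using \eqref{eqn:flux}, we find
\[
\mu_ng(n)\le\lambda g(n-1),\qquad n\ge1.
\]
Hence $g/\pi^\circ$ is nonincreasing. The sequence $g/(1-r)-\pi^\circ$ thus has sum zero, and is first nonnegative and then nonpositive. It follows that $\sum_k\psi(k)g(k)/(1-r)\le\E\psi(Q^\circ)$ for every bounded nondecreasing $\psi$. For $\psi(k)=\Pb(k+G\ge n)$ this gives
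\[
\Pb(Q\ge n)\le\sum_j\sigma_j\sum_{l\ge n}\hat p_j(l)=\sum_k\frac{\psi(k)g(k)}{1-r}\le\Pb(Q^\circ+G\ge n).
\]

Now let $f$ be concave. Both $Q^\circ$ and, by the upper bound, $Q$ have finite means. Summing \eqref{eqn:flux} and using that $J$ and $Q$ have the same law, we get for $n\ge1$
\[
\lambda\Pb(Q\ge n-1)=\E[\mu_J\1_{\{Q\ge n\}}]\le\mu_n\Pb(Q\ge n)+\E(\mu_Q-\mu_n)^+ .
\]
For $Q^\circ$ the two outer expressions are equal. With $\delta(n)=\Pb(Q\ge n)-\Pb(Q^\circ\ge n)$, subtraction yields
\begin{equation}
\lambda\delta(n-1)\le\mu_n\delta(n)+\sum_{k>n}(\mu_k-\mu_{k-1})\delta(k).
\label{eqn:delta}
\end{equation}
We must show that $T(n)=\sum_{k\ge n}\delta(k)$ is nonnegative. Note that $T(0)=T(1)$ and $T(n)\to0$. If $T$ takes a negative value, it has a largest minimizer $n\ge1$. Then $\delta(n-1)\ge0$. The partial sums $\sum_{k=n}^l\delta(k)=T(n)-T(l+1)$ are negative and have a negative limit, so they are all at most $-\varepsilon$ for some $\varepsilon>0$. By concavity, the coefficients on the right of \eqref{eqn:delta} are nonnegative and nonincreasing. Summation by parts bounds that side by $-\varepsilon\mu_n<0$, a contradiction.
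\end{proof}

\begin{corollary}
In the Markovian queue above, Poisson control increases the mean sojourn time by at most $1/\nu$. If $f$ is concave, it does not decrease it.
\end{corollary}
\begin{proof}
Use $\E[G]=\lambda/\nu$ and Little's law.
\end{proof}

\begin{remark}
The constant is again sharp. For $\bar s=1$, the solution in \citet[Section~3]{NPR23} gives an increase of $\nu^{-1}(\lambda+\nu)/(2\lambda+\nu)$, which tends to $1/\nu$ as $\lambda\to0$. For $\bar s=\infty$, where their functional equation is unsolved, $Q^\circ$ is Poisson with mean $\lambda/\mu$. Theorem~\ref{thm:markov} then gives explicit bounds on both sides for all $\lambda$, $\mu$ and $\nu$.
\end{remark}

\subsection{SRPT with arbitrary input}
\label{ssec:srpt}
For the standard power functions, pacing can be dropped from Cor.~\ref{cor:comp} at the price of a larger additive term. The proof adds one error term to the potential argument of \citet{BCP13} and \citet{AWT09}.

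\begin{proposition}
\label{prop:srpt}
Let $P(s)=s^\alpha$ with $\alpha>1$, and let the server use SRPT at speed $S(t)=J(t)^{1/\alpha}$ under Poisson control. On every input with $N$ customers,
\[
\E[F+\En]\le2\,\OPT+\frac{2\alpha N}{\nu}.
\]
\end{proposition}
\begin{proof}
Take any other schedule of finite cost, with speed $s^*(t)$ and queue length $Q^*(t)$. By the optimality of SRPT \citep{S68}, applied after a change of time, we may assume that it also uses SRPT. Let $n(t,y)$ and $n^*(t,y)$ count the customers with remaining requirement above $y$ in the two systems. Put $\chi(i)=\alpha(i^+)^{1-1/\alpha}$ and
\[
\Phi(t)=\int_0^\infty\sum_{1\le i\le n(t,y)-n^*(t,y)}\chi(i)\,dy .
\]
This function starts at zero, is nonnegative, is unaffected by arrivals, and is absolutely continuous.

Let $y$ and $y^*$ be the smallest remaining requirements, taken to be infinite in an empty system, and let $k=Q-Q^*$. At almost every time with $y\ne y^*$, our server contributes $-S\chi(Q-n^*(t,y))$ to $\Phi'$ and the other contributes $s^*\chi(n(t,y^*)-Q^*+1)$, except that an empty system contributes nothing. If $y<y^*$, this gives $\Phi'\le\chi(k)(s^*-S)$. If $y>y^*$, then $Q^*\ge1$ and $\Phi'\le\chi(k+1)(s^*-S)$. At almost every time with $y=y^*$, either both systems are empty or $S=s^*$, and $\Phi'=0$. So, almost everywhere,
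\[
\Phi'\le\chi(i)(s^*-S)\qquad\text{for some integer $i$ with }k^+\le i\le Q.
\]
Convexity gives $\chi(i)(s^*-i^{1/\alpha})\le P(s^*)-i$. Also $\chi(i)(i^{1/\alpha}-J^{1/\alpha})\le\alpha(i-J)^+$. Therefore
\[
Q+\Phi'\le Q^*+P(s^*)+\alpha(Q-J)^+ .
\]
The quantity $(Q-J)^+$ is at most the number of arrivals in $(\tau_t,t]$, whose integral over $t$ is $\sum_lR(t_l)$. Integrating and taking expectations gives $\E[F]\le\OPT+\alpha N/\nu$. Finally, $\En=\int_0^\infty Q(\tau_t)\,dt=\sum_l(\kappa(D_l)-\kappa(t_l))$. The departure times are finite stopping times, so $\E[\En]\le\E[F]$.
\end{proof}

\section{Discussion}
The bounds give a simple rule for the trade-off between monitoring and performance raised by \citet{NPR23}. Suppose that an inspection costs $c$ and that customers arrive at average rate $\lambda$. In the setting of Cor.~\ref{cor:comp}, the additional cost per customer over continuous control is at most $2/\nu$, and monitoring adds $c\nu/\lambda$. This sum is smallest at $\nu=\sqrt{2\lambda/c}$, where it equals $\sqrt{8c/\lambda}$. Periodic control lowers it to $\sqrt{6c/\lambda}$. The rule needs no knowledge of the service requirements or of the burstiness of the arrivals. It optimizes a guarantee, so for a particular input another rate may do better.

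Pacing is essential to our proof of Theorem~\ref{thm:main}, but Theorem~\ref{thm:markov} shows that the same bound on the mean can hold without it. We do not know whether the factor $\alpha$ in Prop.~\ref{prop:srpt} can be removed. We also leave open whether, without pacing, Theorem~\ref{thm:markov} extends to renewal control instants with $G$ replaced by the number of arrivals during $R$.

\end{document}
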